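\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[onehalfspacing]{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\textbf{A Simpler Proof of the Minmax Characterization of Robust Equilibria with Separable Agents}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Han (2023) studies competing mechanism games with three or more agents whose utilities are additively separable in the principals' actions. His main theorem says that the robust equilibrium allocations are the Bayesian incentive compatible allocations that give each principal at least his minmax value. This paper derives both directions from one property of Yamashita's (2010) recommendation mechanism. It needs no compactness argument, no maximum theorem and no message from a principal to himself. The equilibrium notion is the one used in Han's proof. I assume that recommendation mechanisms can be offered and that continuation equilibria exist. The resulting characterization is Han's whenever the minmax values exist, and it remains valid when they do not. Under the same assumptions it also holds in standard competing mechanism games.
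\end{abstract}

\section{Introduction}

Agents who deal with several principals see all of their offers. A principal can therefore ask the agents whether a rival has deviated and commit to retaliate if so (Epstein and Peters (1999)). Yamashita (2010) turns this observation into a folk theorem for three or more agents. His payoff thresholds are defined by optimizing over all mechanisms in the game and over their continuation equilibria, so they are hard to compute.

Han (2023, Theorem 2) obtains thresholds that involve only Bayesian incentive compatible (BIC) direct mechanisms. His model has three features. Agents' utilities are separable across principals. A principal may offer a \emph{general} mechanism, in which he sends a message to himself. The solution concept is \emph{robust perfect Bayesian equilibrium} (robust PBE): a deviation must be unprofitable in every equilibrium of the deviator's mechanism, with play in the other mechanisms held fixed. Each threshold is then a minmax value over BIC direct mechanisms.

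\subsection{Motivation}

Han's proof uses a different mechanism for each direction. For sufficiency, the agents identify a deviator by majority. For necessity, the deviator offers a mechanism in which he himself selects a BIC direct mechanism. His selection is equilibrium behavior only if it is optimal, so he must have a best reply to whatever punishment he faces. Han supplies the required optima by a compactness claim for the space of BIC direct mechanisms (his Proposition 3) and by Berge's Maximum Theorem.

The deviator's optimization problem can be removed altogether. Let him hand the selection to a majority of the agents. No agent can overturn a unanimous vote, so \emph{every} BIC direct mechanism is selected in some equilibrium, whether or not it is optimal for him. Robustness requires that none of these equilibria be profitable. This requirement is already the minmax inequality.

\subsection{Main Results}

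Suppose that there are at least three agents with separable utilities, that recommendation mechanisms are available (Assumption \ref{a:rich}), and that continuation equilibria exist (Assumption \ref{a:exist}). Theorem \ref{thm} shows that an allocation arises in a robust PBE if and only if it is BIC and, for each principal, his rivals have BIC direct mechanisms against which no BIC direct mechanism of his earns more than the allocation gives him.

When the minima that define the minmax values exist, as Han's statement presupposes, this is his theorem. The proof uses one kind of mechanism and one short lemma. Because no principal sends a message in that mechanism, the proof also covers games in which only the agents may send messages.

Two points about the statement should be made at the outset. First, Han's displayed definitions quantify more widely in two places than his proof does. I follow the proof, because the theorem is false under either wider quantifier. Second, the minmax values need not exist even with continuous utilities, so their existence cannot be part of the conclusion. Both points are established by examples.

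Sections \ref{sec:model} and \ref{sec:eq} describe the game and the equilibrium notion. Section \ref{sec:main} contains the proof. Section \ref{sec:disc} treats standard games and gives the examples; the proof does not depend on it.

\subsection{Related literature}

The characterization and the notion of robust PBE are due to Han (2023), and his is the only earlier proof I know. Robust PBE weakens the strong robustness of Epstein and Peters (1999) and Han (2007). General mechanisms respond to Szentes (2010), who observed that a principal may gain by keeping some discretion over his action. Han and Xiong (2023) study such discretion under common agency.

The tools used here are known. Lemma \ref{lem}(a) is the usual revelation argument (Myerson (1979)) and corresponds to Han's Lemma 2. The recommendation mechanism, and the observation in Lemma \ref{lem}(b) that no voter is pivotal, come from Yamashita (2010); see also Peters and Troncoso-Valverde (2013). The sufficiency half of Theorem \ref{thm} is in substance the construction of Yamashita and Han. The idea of deviating to a single mechanism that contains all BIC direct mechanisms is Han's. What I add is that Yamashita's punishment device can serve as that deviation, which makes the rest of the apparatus unnecessary.

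As in Han's model, principals send no private signals to agents. Attar, Campioni and Piaser (2019) show that such signals can destroy equilibria of Yamashita's kind.

\section{General Competing Mechanisms\label{sec:model}}

There are $J\geq 2$ principals and $I\geq 3$ agents. Sets of types, actions and messages are compact metric spaces, and maps between them are Borel. Agent $i$ privately observes $x_i\in X_i$. The profile $x\in X=\prod_i X_i$ has distribution $F$, and versions of the conditional distributions given $x_i$ are fixed throughout. Principal $j$ takes a random action $a_j\in A_j=\Delta(A_j^{\circ})$.

All players maximize expected utility. Utility functions are bounded and Borel, so all expectations below exist. Principal $j$ receives $v_j(a,x)$, and agent $i$ receives
\begin{equation}
u_i(a,x)=\sum_{k=1}^{J}u_{ik}(a_k,x). \label{sep}
\end{equation}

A \emph{general mechanism} for principal $j$ is a map $\gamma_j:M_{0j}\times M_{1j}\times\cdots\times M_{Ij}\to A_j$. Here $M_{0j}$ is his own message set and $M_{ij}$ is agent $i$'s. The mechanism is \emph{standard} if it ignores the principal's message. Each principal $j$ chooses from a given class $\Gamma_j$ of mechanisms, and these choices are simultaneous. The agents see the whole profile $\gamma\in\Gamma=\prod_j\Gamma_j$, while each principal sees only his own mechanism. All messages are then sent at once.

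A \emph{direct mechanism} is a map $\pi_j:X\to A_j$, and an \emph{allocation} is a profile $\pi=(\pi_1,\ldots,\pi_J)$. It gives principal $j$ the payoff
\[
V_j(\pi)=\mathbb{E}\left[v_j(\pi(x),x)\right].
\]
Let $\Pi_j^B$ be the set of direct mechanisms $\pi_j$ such that, for all $i$, almost all $x_i$ and all $x_i'$,
\begin{equation}
\mathbb{E}\left[u_{ij}(\pi_j(x),x)\mid x_i\right]\geq
\mathbb{E}\left[u_{ij}(\pi_j(x_i',x_{-i}),x)\mid x_i\right]. \label{bic}
\end{equation}
An allocation is \emph{BIC} if truth-telling is an equilibrium when each agent may send different reports to different principals. The report to $k$ affects only the $k$th term of (\ref{sep}), so an agent maximizes the sum exactly when she maximizes each term. The set of BIC allocations is therefore $\Pi^B=\prod_j\Pi_j^B$.

A \emph{menu} for principal $j$ is a nonempty set $S\subseteq\Pi_j^B$. In the \emph{recommendation mechanism} $\rho_j^S$, the principal has only one message and each agent $i$ sends a pair $(s_i,x_i')\in S\times X_i$. If more than half of the agents name the same $s$, the action is $s(x_1',\ldots,x_I')$. Otherwise it is a fixed default action.

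\begin{assumption}\label{a:rich}
For each $j$, at least one of the following holds.
\begin{enumerate}
\item[(a)] $\Gamma_j$ contains $\rho_j^S$ for $S=\Pi_j^B$.
\item[(b)] $\Gamma_j$ contains $\rho_j^S$ for every finite or countable menu $S$, and $v_j$ is continuous in $a_j$.
\end{enumerate}
In either case $\Gamma_j$ also contains a second copy of each of these mechanisms, with the messages relabeled.
\end{assumption}

Han specifies $\Gamma_j$ only as being sufficiently rich. His proof uses $\Pi_j^B$ as a message set, and his Sections 2 and 6.2 let agents' messages name mechanisms. Case (a) adopts these conventions and requires no continuity. With a continuum of types, however, $\Pi_j^B$ may admit no measurable structure that makes $(s,x)\mapsto s(x)$ measurable (see Aumann (1961)). Case (b) avoids this problem. Every countable set carries a compact metric, and $\rho_j^S$ is then Borel because it is Borel for each of the countably many vote profiles.

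\section{Notion of Equilibrium\label{sec:eq}}

A \emph{play} $c_j$ of $\gamma_j$ consists of a mixed message $c_{0j}\in\Delta(M_{0j})$ and strategies $c_{ij}:X_i\to\Delta(M_{ij})$ for the agents. It \emph{induces} the direct mechanism
\[
g_j(\gamma_j,c_j)(x)=\int\gamma_j\,d\left[c_{0j}\otimes c_{1j}(x_1)\otimes\cdots\otimes c_{Ij}(x_I)\right].
\]
The play is an \emph{agents' equilibrium} of $\gamma_j$ if, for all $i$ and almost all $x_i$, the mixed message $c_{ij}(x_i)$ maximizes the conditional expectation of $u_{ij}$ given $x_i$, with the other players' strategies fixed. By (\ref{sep}), again term by term, the agents best respond at $\gamma$ exactly when the play of each $\gamma_k$ is an agents' equilibrium.

Let $p$ be a profile of direct mechanisms for the rivals of $j$. Write $\mathcal{C}_j(\gamma_j\mid p)$ for the set of agents' equilibria $c_j$ of $\gamma_j$ in which $c_{0j}$ also maximizes $V_j(g_j(\gamma_j,c_j),p)$, with the agents' strategies fixed. These are the continuation equilibria of $\gamma_j$ when the rivals implement $p$.

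\begin{assumption}\label{a:exist}
$\mathcal{C}_j(\gamma_j\mid p)\neq\emptyset$ for all $j$, all $\gamma_j\in\Gamma_j$ and all $p\in\Pi_{-j}^B$.
\end{assumption}

Han states his existence requirement after his proof, for a minmaxing $p$. His theorem will need Assumption \ref{a:exist} only at that $p$ here too. Some such requirement is unavoidable, since one mechanism with no agents' equilibrium leaves the game with no PBE.

A profile $c^*$ of \emph{communication strategies} assigns to each $\gamma\in\Gamma$ and each $k$ a play $c_k^*(\gamma)$ of $\gamma_k$, in which principal $k$'s own mixed message depends only on $\gamma_k$. Write $g_k^*(\gamma)=g_k(\gamma_k,c_k^*(\gamma))$.

\begin{definition}\label{def}
The pair $(\gamma^*,c^*)$ is a \emph{robust PBE}, with allocation $\pi=g^*(\gamma^*)$, if
\begin{enumerate}
\item[(i)] $c_k^*(\gamma)$ is an agents' equilibrium of $\gamma_k$ for all $\gamma\in\Gamma$ and all $k$,
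\end{enumerate}
and if, for every $j$ and every profile of the form $\gamma=(\gamma_j,\gamma_{-j}^*)$,
\begin{enumerate}
\item[(ii)] $c_j^*(\gamma)\in\mathcal{C}_j(\gamma_j\mid g_{-j}^*(\gamma))$;
\item[(iii)] when $\gamma_j\neq\gamma_j^*$, every $c_j\in\mathcal{C}_j(\gamma_j\mid g_{-j}^*(\gamma))$ satisfies
\[
V_j\left(g_j(\gamma_j,c_j),g_{-j}^*(\gamma)\right)\leq V_j(\pi).
\]
\end{enumerate}
\end{definition}

This is Han's Definition 4 as his proof applies it. A deviation is an offer other than $\gamma_j^*$. A principal does not see his rivals' offers, so his own message must be optimal against their equilibrium offers. Section \ref{sec:quant} shows that the theorem requires both readings.

\section{Robust PBE allocations\label{sec:main}}

Let $\Pi_R^*$ be the set of robust PBE allocations. Han's set of candidates is
\begin{equation}
\Pi_{RB}^*=\left\{\pi\in\Pi^B:V_j(\pi)\geq\underline{V}_j\text{ for all }j\right\},\qquad
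\underline{V}_j=\min_{p\in\Pi_{-j}^B}\ \sup_{s\in\Pi_j^B}V_j(s,p). \label{minmax}
\end{equation}
Han writes a maximum in place of the supremum; I do not need it to be attained.

For $s\in S$, let $c[s]$ be the play of $\rho_j^S$ in which every agent names $s$ and reports her true type.

\begin{lemma}\label{lem}
(a) Every agents' equilibrium of a mechanism of principal $j$ induces an element of $\Pi_j^B$.

(b) For every $s\in S$, the play $c[s]$ induces $s$ and lies in $\mathcal{C}_j(\rho_j^S\mid p)$ for every $p$.
\end{lemma}

\begin{proof}
(a) Type $x_i$ could send $c_{ij}(x_i')$ instead of $c_{ij}(x_i)$. That she does not gain by doing so is inequality (\ref{bic}) for the induced direct mechanism.

(b) The play induces $s$ by construction. Since $I-1>I/2$, the choice of $s$ survives any change in one agent's message. Only her type report matters, and by (\ref{bic}) the truth is optimal for almost every type. The principal has only one message.
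\end{proof}

\begin{theorem}\label{thm}
Suppose that $I\geq3$, that agents' utilities satisfy (\ref{sep}), and that Assumptions \ref{a:rich} and \ref{a:exist} hold. Then $\pi\in\Pi_R^*$ if and only if $\pi\in\Pi^B$ and, for each $j$, some $p^j\in\Pi_{-j}^B$ satisfies
\begin{equation}
V_j(s,p^j)\leq V_j(\pi)\quad\text{for all }s\in\Pi_j^B. \label{deter}
\end{equation}
In particular, $\Pi_R^*=\Pi_{RB}^*$ whenever the minima in (\ref{minmax}) exist.
\end{theorem}

\begin{proof}
First let Assumption \ref{a:rich}(a) hold for every principal, and write $\rho_j$ for the recommendation mechanism with menu $\Pi_j^B$.

\emph{Necessity.} Let $(\gamma^*,c^*)$ be a robust PBE with allocation $\pi$. By (i) and Lemma \ref{lem}(a), $g^*(\gamma)\in\Pi^B$ for all $\gamma$. In particular $\pi\in\Pi^B$. Let principal $j$ deviate to a copy $\gamma_j\neq\gamma_j^*$ of $\rho_j$, and put $p^j=g_{-j}^*(\gamma_j,\gamma_{-j}^*)$. By Lemma \ref{lem}(b), condition (iii) applies to $c[s]$ for every $s$ on the menu. This gives (\ref{deter}).

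\emph{Sufficiency.} Given $\pi$ and $p^1,\ldots,p^J$, put $\gamma_k^*=\rho_k$ for all $k$. For each $\gamma_k\neq\gamma_k^*$, use Assumption \ref{a:exist} to fix a play $e_k(\gamma_k)\in\mathcal{C}_k(\gamma_k\mid p^k)$. Define
\[
c_k^*(\gamma)=
\begin{cases}
e_k(\gamma_k) & \text{if }\gamma_k\neq\gamma_k^*,\\
c[p_k^j] & \text{if some }j\neq k\text{ is the only principal with }\gamma_j\neq\gamma_j^*,\\
c[\pi_k] & \text{otherwise.}
\end{cases}
\]
Each principal's own message depends only on his own mechanism, and the allocation is $\pi$. After a unilateral deviation by $j$, his rivals implement $p^j$. Hence (i) and (ii) follow from Lemma \ref{lem}(b) and the choice of the $e_k$. Every play considered in (iii) induces some $s\in\Pi_j^B$ by Lemma \ref{lem}(a), so (iii) follows from (\ref{deter}).

\emph{Countable menus.} If principal $j$ satisfies Assumption \ref{a:rich}(b) instead, only his menu changes. For sufficiency, use the finite menu consisting of $\pi_j$ and the $p_j^k$ with $k\neq j$. For necessity, let $d$ be the metric on $A_j$. The Borel maps $X\to A_j$ form a separable space under the pseudometric $\mathbb{E}[d(s(x),s'(x))]$, so $\Pi_j^B$ has a countable dense subset $S$. With this menu, the argument above gives the inequality in (\ref{deter}) for $s\in S$. Every element of $\Pi_j^B$ is an $F$-almost everywhere limit of a sequence in $S$, so continuity and bounded convergence extend the inequality to $\Pi_j^B$.

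Finally, if the minimum in (\ref{minmax}) exists, then some $p^j$ satisfies (\ref{deter}) exactly when a minimizer does, that is, when $V_j(\pi)\geq\underline{V}_j$.
\end{proof}

The necessity argument works because the punishment $p^j$ responds to the deviator's mechanism and stays fixed as the equilibrium of that mechanism varies. A single deviation therefore tests the whole menu against a single punishment. Assumption \ref{a:exist} enters only in the sufficiency argument, and only at the profiles $p^j$, which can be taken to be minimizers in (\ref{minmax}) when these exist.

\section{Discussion\label{sec:disc}}

\subsection{Standard competing mechanism games}

Han (2023, Section 6.1) argues that robust PBE does not yield a characterization by BIC direct mechanisms when only standard mechanisms are allowed. His reason is that one does not know which direct mechanisms an arbitrary standard mechanism can induce.

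Lemma \ref{lem} shows that one does not need to know. No mechanism induces anything outside $\Pi_j^B$ in equilibrium, and a recommendation mechanism induces everything on its menu. Recommendation mechanisms are standard, so Theorem \ref{thm} applies as written to a standard game that satisfies Assumptions \ref{a:rich} and \ref{a:exist}. Under these assumptions, letting principals send messages to themselves has no effect on the set of robust PBE allocations.

\subsection{The quantifiers in the definition of robust PBE\label{sec:quant}}

Both examples here have two principals with underlying actions $\{0,1\}$, and three agents who each have a single type and zero utility. Thus $\Pi_j^B=[0,1]$, where a lottery is identified with the probability of action $1$. Constant mechanisms are available.

The display in Han's Definition 4 does not exclude $\gamma_j=\gamma_j^*$. Suppose that (iii) were imposed in that case too, and let $v_1=2a_2-a_1$ and $v_2=2a_1-a_2$. Both minmax values are $0$. The allocation $\pi=(1,\tfrac12)$ has payoffs $(0,\tfrac32)$, so it lies in $\Pi_{RB}^*$. To deter principal 1 from offering the constant $0$, some play of $\gamma_2^*$ must induce action $0$. That play belongs to $\mathcal{C}_2(\gamma_2^*\mid\pi_1)$, because the agents are indifferent and $0$ is principal 2's dominant action. It gives him $2>\tfrac32$, so $\pi$ could not be supported.

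Han's Definitions 1 and 4, read literally, ask each principal's message to be optimal at every $\gamma$, although it can depend only on his own mechanism. Let $v_1=v_2=\mathbf{1}\{a_1=a_2\}$, and let $\Gamma_1$ contain the mechanism in which principal 1's message is his action. No mixed message is optimal against both the constant $0$ and the constant $1$. There would thus be no robust PBE, although $(0,0)\in\Pi_{RB}^*$.

\subsection{Existence of the minmax value}

With finitely many types and continuous utilities, each $\Pi_j^B$ is a closed subset of the compact space $A_j^X$ and each $V_j$ is continuous. The minima in (\ref{minmax}) then exist. With a continuum of types they may not, even for continuous utilities, so Han's appeal to compactness and Berge's theorem is not valid in general.

Let $J=I=3$. Agent 1's type $x$ is uniform on $[0,1]$, and the other agents have one type each. Principal 1 chooses $(y,t)\in[-1,1]^2$, and principals 2 and 3 choose $a_2,a_3\in\{-1,1\}$. Put
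\[
u_{11}=xy-t,\qquad v_1=1-a_2a_3+(y-2x+1)a_2,
\]
and let all other utility terms be zero. If $q(x)$, $f_2(x)$ and $f_3(x)$ are the means of $y$, $a_2$ and $a_3$ at $x$, then
\begin{equation}
V_1=\int_0^1(1-f_2f_3)\,dx+\int_0^1(q-2x+1)f_2\,dx. \label{ex}
\end{equation}

\emph{Principal 1 can be held arbitrarily close to zero.} Adding the incentive constraints of two types shows that $q$ is nondecreasing off a null set. Let $f_2=f_3$ take the values $1,-1,1,-1,\ldots$ on $2n$ consecutive intervals of equal length. The first integral in (\ref{ex}) vanishes, $\int qf_2\leq0$, and $\int(1-2x)f_2=1/(2n)$. Hence $V_1\leq1/(2n)$ for every BIC reply.

\emph{He cannot be held to zero.} If $f_2=0$ almost everywhere, then $V_1=1$. Otherwise the absolutely continuous function $\phi(z)=\int_0^1\operatorname{sgn}(x-z)f_2(x)\,dx$ is not constant on $[0,1]$, since $\phi'=-2f_2$ almost everywhere. Choose $z$ with $\phi(z)>\int_0^1\phi$. The direct mechanism $y=\operatorname{sgn}(x-z)$, $t=zy$ is BIC. Because $\int_0^1\operatorname{sgn}(x-w)\,dw=2x-1$, it makes the second integral in (\ref{ex}) equal to $\phi(z)-\int_0^1\phi>0$. The first integral is nonnegative, so $V_1>0$.

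Thus $\inf_p\sup_sV_1(s,p)=0$, and the infimum is not attained. The constant allocation $y=t=0$, $a_2=a_3=1$ is BIC and gives every principal zero, yet it violates (\ref{deter}) for every $p^1$. So the equality $\Pi_R^*=\Pi_{RB}^*$ would be false if the minimum in (\ref{minmax}) were replaced by an infimum. The first assertion of Theorem \ref{thm} covers this case as well.

\end{document}
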